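# Training Past the First Step: Sharp Exact Recovery Thresholds for Graph Convolutional Networks with Non-Informative Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-layer linear graph convolutional networks (GCNs) on the symmetric stochastic block model with $K$ communities and edge probabilities $a\log n/n>b\log n/n$, above the connectivity threshold. The features are Gaussian noise of dimension $d=\omega(n)$, and a fixed fraction $\eta\in(0,1)$ of the labels is revealed. One gradient step on the ridge objective is known to reach the information-theoretic exact recovery threshold $(\sqrt a-\sqrt b)^2=K$. We show that this guarantee does not extend to the minimizer of the same objective. For every penalty $\lambda$ such that $\lambda\log n/d$ has a finite limit, we determine the minimizer's sharp threshold and prove that it is strictly worse. Its error exponent strictly decreases as more labels are revealed. For fixed $\lambda\ge0$ and any $(a,b)$ above the information-theoretic threshold, there is a critical fraction $\eta_c<1$ such that exact recovery succeeds for fixed $\eta<\eta_c$ and fails for fixed $\eta>\eta_c$. Under the same assumptions, minimizing the squared hinge loss attains the information-theoretic threshold for every fixed $\eta$.

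## 1 Introduction

Graph convolutional networks (Kipf & Welling, 2017) can classify nodes even when the node features are pure noise. Anonymous (2027) made this precise for the stochastic block model (SBM). With $d=\omega(n)$ Gaussian features, one gradient step on a ridge objective gives exact recovery down to the information-theoretic threshold. That paper regards exact minimization as unnecessary (Remark 3.1). It also reports that a trained network performs slightly worse in simulations, and treats the one-step estimator as a proxy for trained networks.

This leaves two questions. **(i)** *Does optimality survive when the objective is actually minimized?* **(ii)** *If not, what is the true threshold, and does it depend on the loss?*

We answer both for one layer, logarithmic degrees above the connectivity threshold, $d=\omega(n)$, a fixed labeled fraction, and penalties of order at most $d/\log n$ (Assumption 3.1). Our contributions are as follows.

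- We find the *sharp exact recovery threshold* of the least-squares GCN, and its error exponent below that threshold (Theorem 4.1). This includes the minimum-norm interpolator.
- We show that this threshold is strictly worse than the information-theoretic one and that *it worsens with every increase in the labeled fraction* (Corollary 4.2). In Section 5, training destroys exact recovery at twice the signal strength that one step needs.
- We prove that the squared hinge loss, including its hard-margin limit, attains the information-theoretic threshold (Theorem 4.3).

### 1.1 Comparison with Prior Work

**Relation to analyses of trained GCNs.** Wang & Wang (2024) show that graph ridge regression with tuned self-loops reaches the exact recovery threshold of the two-class contextual SBM. Their features are informative, and our results show that noise features behave differently.

Shi et al. (2024) and Duranthon & Zdeborová (2024) use statistical physics to predict test errors of linear GCNs at bounded signal-to-noise ratio. Both find interpolation peaks as the labeled fraction varies. The observation that more data can hurt least squares is therefore not new; see also Nakkiran (2019). The factor $\eta/(1-\eta)$ below is the familiar variance factor of ridgeless regression (Hastie et al., 2022). Those works concern average errors, whereas exact recovery depends on events of probability about $1/n$. To our knowledge, the threshold of a fully trained GCN in the present model was not known for either loss.

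**Relation to random matrix methods.** Our leave-one-out argument follows ideas of El Karoui et al. (2013) and Abbe et al. (2020). The path expansion is in the spirit of Massoulié (2014) and Bayati et al. (2015).

We also need the least singular value of the labeled rows of the adjacency matrix. We use the non-backtracking method of Benaych-Georges et al. (2020), which Dumitriu & Zhu (2022) adapted to least singular values of rectangular matrices with independent entries. Our matrix is uncentered, contains a symmetric block, and has degrees that do not concentrate uniformly. We handle the last difficulty by carrying smooth degree-dependent weights through the trace calculation.

### 1.2 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $e_j$ for coordinate vectors, and $\langle x\rangle=n^{-1}\sum_jx_j$. Scalar functions act on vectors entrywise. The constants $c,C>0$ may depend on the fixed model parameters and change between lines. "Whp" means with probability $1-o(1)$.

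## 2 The Semi-Supervised Block Model

We use the model of Anonymous (2027). The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[K]$, and $\mathcal V_k=\{i:\sigma_i=k\}$. Given the labels, edges appear independently, with probability $p=a\log n/n$ inside communities and $q=b\log n/n$ between them. The adjacency matrix $A$ has zero diagonal.

A uniform subset of $\lfloor\eta|\mathcal V_k|\rfloor$ nodes in each community is labeled, independently of the edges. The labeled and unlabeled sets are $\mathcal L$ and $\mathcal U$. The feature matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries, independent of everything else.

Let $\mathrm{err}(\hat\sigma)$ be the fraction of misclassified nodes. *Exact recovery* means that $\hat\sigma=\sigma$ whp. Put
$$\delta=\frac{a+(K-1)b}{K}\log n,\qquad \gamma=\frac{a-b}{a+(K-1)b},\qquad I=\frac{(\sqrt a-\sqrt b)^2}{K}.$$
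For fixed $\eta$ and $d=\omega(n)$, the one-step estimator achieves exact recovery if $I>1$, and no estimator does if $I<1$ (Anonymous, 2027, Theorems 4.1 and 4.2).

## 3 Trained Graph Convolutional Networks as Estimators

Let $D_0=n^{-1}\sum_{u,v}A_{uv}$ and $Z=AX/D_0$. A readout $W\in\mathbb R^{d\times K}$ assigns each $i\in\mathcal U$ to a class maximizing $(ZW)_{ik}$. Revealed labels are kept. Let $Y$ be the one-hot label matrix.

**Least-squares estimator.** The estimator $\hat\sigma^{\rm ls}$ uses the minimizer of
$$\tfrac12\|Z_{\mathcal L}W-Y_{\mathcal L}\|_F^2+\tfrac\lambda2\|W\|_F^2. \tag{1}$$
The estimator of Anonymous (2027) is the first gradient step on (1) from zero.

**Squared hinge estimator.** The estimator $\hat\sigma^{\rm sh}$ uses the minimizer of
$$\tfrac12\sum_{i\in\mathcal L}\sum_{k=1}^K\big(1-(2Y_{ik}-1)(ZW)_{ik}\big)_+^2+\tfrac\lambda2\|W\|_F^2. \tag{2}$$
Without the positive part, (2) would give the same predictions as (1).

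When $\lambda=0$, we take the minimizer of least Frobenius norm. For (1), this is the limit of gradient descent from zero with a small step size.

**Assumption 3.1.** The parameters $K\ge2$, $a>b>0$ and $\eta\in(0,1)$ are fixed, and $a+(K-1)b>K$. Moreover, $d/n\to\infty$ and
$$\ell_n:=\lambda\delta/d\longrightarrow\ell\in[0,\infty).$$

The inequality $a+(K-1)b>K$ is the connectivity condition, and it holds whenever $I\ge1$. Every fixed $\lambda\ge0$ gives $\ell=0$.

## 4 Main Results

### 4.1 Sharp Threshold for the Least-Squares Estimator

Define $\kappa\in(0,\eta]$ by
$$\sqrt\kappa+\frac1{\sqrt\kappa}=\frac{1+\eta+\ell}{\sqrt\eta}. \tag{3}$$
In particular, $\kappa=\eta$ when $\ell=0$. Set
$$v_1=\frac2K\frac{\kappa}{1-\kappa}+\Big(1-\frac2K\Big)\frac{\kappa\gamma^2}{1-\kappa\gamma^2},\qquad v_0=\frac2K\Big(\frac{\kappa}{1-\kappa}-\frac{\kappa\gamma^2}{1-\kappa\gamma^2}\Big),$$
$$\Lambda_\kappa(t)=\frac1K\Big[a+(K-1)b-(ae^{-t}+be^{t})e^{v_1t^2/2}-(K-2)b\,e^{v_0t^2/2}\Big],$$
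and
$$J(\kappa)=\max_{t\ge0}\Lambda_\kappa(t).$$
The same formulas at $\kappa=0$ give $J(0)=I$.

**Theorem 4.1 (Threshold and error exponent of the least-squares GCN).** *Suppose that Assumption 3.1 holds.*

1. *If $J(\kappa)>1$, then $\hat\sigma^{\rm ls}$ achieves exact recovery.*
2. *If $J(\kappa)<1$, then $\mathrm{err}(\hat\sigma^{\rm ls})=n^{-J(\kappa)+o_P(1)}$. In particular, $\mathbb P(\hat\sigma^{\rm ls}=\sigma)\to0$.*

*Proof.* See Appendices A.1–A.4. □

**Corollary 4.2 (Strict suboptimality and the cost of labels).** *Under Assumption 3.1, $J(\kappa)<I$. The exponent is strictly decreasing in $\eta$ and strictly increasing in $\ell$. If $\ell=0$ and $I>1$, there is a unique $\eta_c\in(0,1)$ with $J(\eta_c)=1$. The estimator $\hat\sigma^{\rm ls}$ then achieves exact recovery for every fixed $\eta\in(0,\eta_c)$ and fails whp for every fixed $\eta\in(\eta_c,1)$.*

*Proof.* See Appendix A.5. □

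We make three comments.

(1). Both $I$ and $J$ are homogeneous of degree one in $(a,b)$. Hence the region $J<1<I$, where one step succeeds and minimization fails, is nonempty for every $K$, $\eta$, $\ell$ and ratio $a/b$.

(2). The gap closes as $\eta\downarrow0$ or $\ell\to\infty$. It is an effect of fitting a positive fraction of the nodes, and it does not contradict the theorems of Anonymous (2027).

(3). The proof identifies the mechanism. The ideal score gap between two classes is a difference of neighbor counts, which fluctuates from node to node. Least squares tries to cancel these fluctuations on $\mathcal L$. In doing so, it adds asymptotically Gaussian noise of variance $v_1$ or $v_0$ to the vote cast by each node.

### 4.2 Optimality of the Squared Hinge Estimator

**Theorem 4.3 (The one-sided loss attains the limit).** *Suppose that Assumption 3.1 holds. If $I>1$, then $\hat\sigma^{\rm sh}$ achieves exact recovery. If $I<1$, then $\mathrm{err}(\hat\sigma^{\rm sh})=n^{-I+o_P(1)}$.*

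*Proof.* See Appendices A.1–A.4. □

**Practical interpretation.** At $\lambda=0$, both estimators have zero training loss whp, but only one is optimal. The damage comes from penalizing margins that exceed their target. For $K=2$ and $\lambda=0$, (2) gives the hard-margin classifier. On separable data, this is the limiting direction of small-step gradient descent on the logistic loss (Soudry et al., 2018). Theorem 4.3 therefore also covers the limit of binary cross-entropy training.

## 5 An Explicit Example

Take $K=2$, $a=9$, $b=1$ and any fixed $\lambda\ge0$. Then $I=2$, so the one-step and squared hinge estimators achieve exact recovery for every fixed $\eta$. For least squares,
$$J(\eta)=5-\tfrac12\min_{t\ge0}\,(9e^{-t}+e^t)\exp\Big(\frac{\eta t^2}{2(1-\eta)}\Big).$$

At $\eta=1/5$, the choice $t=\log3$ gives $J>1.5$.

At $\eta=1/2$, the weighted AM–GM inequality gives $9e^{-t}+e^t\ge4\cdot3^{3/4}e^{-t/2}$. Hence $J\le5-2\cdot3^{3/4}e^{-1/8}<0.98$.

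Thus the least-squares GCN recovers every node when one fifth of the labels are revealed, and fails to do so when one half are revealed.

## 6 Conclusion

For a fixed labeled fraction and $\lambda=O(d/\log n)$, the optimality of the one-step GCN does not extend to the minimizer of its objective. We determined the resulting loss exactly and showed that a one-sided loss removes it. Deeper networks, intermediate training times and the boundary case $J(\kappa)=1$ are not treated here.

## References

E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

Anonymous. Graph convolutional networks achieve information-theoretic limits under stochastic block models with non-informative node features. Submitted to ICLR, 2027.

M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

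F. Benaych-Georges, C. Bordenave, and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020. arXiv:1704.02945.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

I. Dumitriu and Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. arXiv:2209.12271, 2022.

O. Duranthon and L. Zdeborová. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818, 2024.

N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

T. Hastie, A. Montanari, S. Rosset, and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

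J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

P. Nakkiran. More data can hurt for linear regression: Sample-wise double descent. arXiv preprint, 2019.

C. Shi, L. Pan, H. Hu, and I. Dokmanić. Homophily modulates double descent generalization in graph convolution networks. *PNAS*, 2024.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

H. Wang and Z. Wang. Optimal exact recovery in semi-supervised learning: A study of spectral methods and graph convolutional networks. *ICML*, 2024.

# Appendix

Appendix A proves the main results using three auxiliary lemmas, which are proved in Appendix B.

Throughout, we condition on $(\sigma,\mathcal L)$ and assume $\max_k||\mathcal V_k|-n/K|\le\sqrt n\log n$, which holds whp. Write
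$$p_{ij}=\mathbb EA_{ij},\qquad M=A/\sqrt\delta,\qquad \bar M=\mathbb EM,\qquad H=M-\bar M,\qquad \Sigma=XX^\top/d.$$
Let $\Pi$ be the coordinate projection onto $\mathcal L$.

A *block vector* is constant on each community. For such a vector, put $Tx=\gamma x+(1-\gamma)\bar x\mathbf 1$, where $\bar x$ is the mean of its $K$ values. Bounded block vectors satisfy
$$\|\bar Mx-\sqrt\delta\,Tx\|_\infty+\|\bar M\Pi x-\eta\sqrt\delta\,Tx\|_\infty=o(1). \tag{4}$$

## A Proofs of the Main Results

### A.1 A Common Optimality System

Both objectives separate over the columns of $W$. Fix classes $r\ne k$ and put $s=\mathbf 1_{\mathcal V_r}-\mathbf 1_{\mathcal V_k}$. We define a vector $w$, a target $y$ and a cone $\mathcal C=\prod_i\mathcal C_i$, with $\mathcal C_i=\{0\}$ for $i\in\mathcal U$.

- For least squares, take $w=\gamma(W_{\cdot r}-W_{\cdot k})$, $y=\gamma s$, and $\mathcal C_i=\mathbb R$ on $\mathcal L$.
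- For the squared hinge, take $w=W_{\cdot r}$, $y=2\mathbf 1_{\mathcal V_r}-\mathbf 1$, and $\mathcal C_i=y_i[0,\infty)$ on $\mathcal L$.

Set $h=(\delta/D_0)Xw$, so that $Zw=Ah/\delta$. Let $N(\alpha)=\prod_iN_i(\alpha_i)$ be the normal cone of $\mathcal C$ at $\alpha$. The optimality conditions are
$$\alpha\in\mathcal C,\qquad h=\Sigma M\alpha,\qquad \sqrt\delta\,y-Mh-\ell_n\alpha\in N(\alpha), \tag{5}$$
except that $\ell_n$ is replaced by $\ell_n'=\ell_n(D_0/\delta)^2$. We remove this difference below. When $\lambda=0$, (5) consists of the KKT conditions for least norm subject to zero loss.

By Lemmas B.1 and B.3, whp $M\Sigma M$ is positive definite on vectors supported on $\mathcal L$. Then (5) has a unique solution, in which $\alpha$ minimizes $\frac12\alpha^\top(M\Sigma M+\ell_n)\alpha-\sqrt\delta\,y^\top\alpha$ over $\mathcal C$.

Say that $(\alpha',h')$, with $\alpha'\in\mathcal C$, has *defect* at most $\|\rho_1\|+\|\rho_2\|$ if
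$$h'=\Sigma M\alpha'+\rho_1,\qquad \sqrt\delta\,y-Mh'-\ell_n\alpha'+\rho_2\in N(\alpha').$$

**Lemma A.1 (Stability).** *Whp, every such pair satisfies*
$$\|\alpha'-\alpha\|+\|h'-h\|\le C(\|\rho_1\|+\|\rho_2\|).$$
*This holds for every nonnegative value of $\ell_n$, and simultaneously for all systems obtained by deleting one node.*

*Proof.* Put $\Delta=\alpha'-\alpha$. Monotonicity of the normal cone gives $\Delta^\top(\rho_2-M(h'-h)-\ell_n\Delta)\ge0$. Since $h'-h=\Sigma M\Delta+\rho_1$,
$$(M\Delta)^\top\Sigma M\Delta\le\|\rho_2\|\|\Delta\|+\|\rho_1\|\|M\Delta\|.$$
Now use $\|\Sigma-\mathrm{Id}\|\le1/2$ and $\|\Delta\|\le C\|M\Delta\|$, from Lemmas B.1 and B.3. □

Let $\bar h=T^{-1}y$. By (4) and $\|H\|\le C$, the pair $(0,\bar h)$ has defect $O(\sqrt n)$. Thus whp
$$\|\alpha\|+\|h\|+\|M\alpha\|\le C\sqrt n, \tag{6}$$
and the same holds in all the deleted systems.

The average degree $D_0$ has mean $\delta+O(\delta\log^2n/n)$ and variance $O(\delta/n)$. Hence $|\ell_n'-\ell_n|\,\|\alpha\|=o_P(1)$. By Lemma A.1, replacing $\ell_n'$ with $\ell_n$ changes $h$ by $o_P(1)$ in norm. It therefore changes $Ah$ by $o_P(\sqrt\delta)$ in the maximum norm. All comparisons below have slack of order $\delta$, so we work with (5) as written.

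For least squares, put $g=h$. For the squared hinge, put $g=\frac\gamma2(h_{[r]}-h_{[k]})$, where $h_{[r]},h_{[k]}$ are the solutions for classes $r,k$. In both cases, the score of class $r$ minus that of class $k$ at node $i$ is a positive multiple of $(Ag)_i$.

### A.2 The Limiting Distribution of the Votes

**Lemma A.2.** *For least squares, the empirical law of $g$ converges weakly in probability to $\mathcal N(1,v_1)$ on $\mathcal V_r$, to $\mathcal N(-1,v_1)$ on $\mathcal V_k$, and to $\mathcal N(0,v_0)$ on each other community. For the squared hinge, $\|g-s\|=o_P(\sqrt n)$.*

*Proof.* We construct pairs with small defect.

**Least squares.** Let $\theta=\sqrt{\kappa/\eta}\in(0,1]$ and $\beta=\theta/(1-\eta\theta)$. Then $\beta(\theta^{-1}-\eta)=1$, and (3) gives $\ell\beta=1-\theta$. Using the path vectors $\xi^m=\xi^m[s]$ of Lemma B.2, define for fixed $R$
$$h_R=\sum_{m=0}^R(-\theta)^m\xi^{2m},\qquad \alpha_R=-\beta\sum_{m=0}^R(-\theta)^m\xi^{2m+1}+\frac{1+\beta\eta}{\eta\gamma\sqrt\delta}\,\Pi s.$$
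The last term of $\alpha_R$ has norm $o(\sqrt n)$. Write $\approx$ for equality up to norm $(C\eta^{R/2}+o_P(1))\sqrt n$, with $C$ independent of $R$. Lemma B.2 and (4) give
$$M\alpha_R\approx-\beta\eta s+\beta(\theta^{-1}-\eta)\sum_{m=1}^R(-\theta)^m\xi^{2m}+(1+\beta\eta)s=h_R,$$
$$\Pi(Mh_R-\sqrt\delta\,y)\approx(1-\theta)\sum_{m=0}^R(-\theta)^m\xi^{2m+1}\approx-\ell_n\alpha_R.$$
Since $\|\Sigma-\mathrm{Id}\|=o_P(1)$, Lemma A.1 yields
$$\|h-h_R\|\le(C\eta^{R/2}+o_P(1))\sqrt n. \tag{7}$$
By Lemma B.2, the empirical law of $h_R$ on $\mathcal V_c$ tends to a Gaussian with mean $s_c$ and variance
$$\sum_{m=1}^R\kappa^m(T^{2m}s^2)_c=\sum_{m=1}^R\kappa^m\Big[\frac2K+\gamma^{2m}\Big(s_c^2-\frac2K\Big)\Big].$$
Let $R\to\infty$.

**Squared hinge.** Choose a deterministic set $\mathcal S\subset\mathcal L$ with $\lfloor\delta^{-1/2}n/K\rfloor$ nodes from each community. Let $\alpha'$ equal $T^{-2}y$ on $\mathcal S$ and zero elsewhere, and let $h'=(1+\delta^{-3/8})\bar h$.

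The vector $T^{-2}y=\bar y\mathbf 1+\gamma^{-2}(y-\bar y\mathbf 1)$ has the same signs as $y$, so $\alpha'\in\mathcal C$. Also $\|\alpha'\|=o(\sqrt n)$ and $\|\bar M\alpha'-\bar h\|_\infty=o(1)$. Hence $\|\rho_1\|=o_P(\sqrt n)$.

By (4), entrywise,
$$\sqrt\delta\,y-Mh'=-\delta^{1/8}y-Hh'+o(1).$$
The entries of $Hh'$ have bounded fourth moments. On $\mathcal S$, the displayed vector has expected squared norm $O(\delta^{1/4}|\mathcal S|)=o(n)$. At $i\in\mathcal L\setminus\mathcal S$, its distance from $N_i(0)=-y_i[0,\infty)$ is at most $(|(Hh')_i|+1-\delta^{1/8})_+$. This has second moment $o(1)$.

The defect is thus $o_P(\sqrt n)$, and $\|h-\bar h\|=o_P(\sqrt n)$. Finally, $\frac\gamma2T^{-1}(2s)=s$. □

### A.3 Entrywise Control

Weak convergence does not control events of probability $1/n$. For that we need exponential moments, and we must remove the dependence of $h$ on the edges of the node being classified.

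Let $(\alpha^j,h^j)$ solve (5) with node $j$ deleted, keeping $\delta$ and $\ell_n$ unchanged. Extend both vectors by zero at $j$. Let $u^j$ be $M\alpha^j$ with coordinate $j$ set to zero. If the deleted system has no unique solution or violates (6), set all three vectors to zero. Whp this happens for no $j$. The three vectors are independent of the edges at $j$ and of row $j$ of $X$.

**Lemma A.3.** *For either loss:*

1. *$\max_j\|h-h^j\|=O_P(\sqrt\delta)$.*
2. *For each fixed $t>0$, $\max_j\langle e^{t|h^j|}\rangle=O_P(1)$.*
3. *$\max_{i\in\mathcal U}|(Ah)_i-(Ah^i)_i|=o_P(\delta)$.*

*Proof.* Define
$$\zeta_j=(M\alpha^j)_j,\qquad \chi_j=(\Sigma u^j)_j,\qquad \Gamma_j=1+|\chi_j|+|(H\alpha^j)_j|+|(Hh^j)_j|.$$

**Step 1: the effect of one node.** We show that whp, for all $j$,
$$|\zeta_j|+\|\alpha-\alpha^j\|+\|h-h^j\|\le C\Gamma_j. \tag{8}$$
Insert $(\alpha^j,h^j)$ into the full system. We have
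$$\Sigma M\alpha^j=h^j+\chi_je_j+\zeta_j\Sigma e_j. \tag{9}$$
Since $h^j_j=0$, the inclusion in (5) holds at every coordinate other than $j$. It also holds at $j$ if $j\in\mathcal U$.

If $\|x\|\le C\sqrt n$, then $\bar Mx$ is within $o(1)$ of a block vector in the maximum norm. Away from coordinate $j$, the vector $\bar M\alpha^j$ equals $u^j-H\alpha^j$, which has norm $O(\sqrt n)$. Hence $|(\bar M\alpha^j)_j|\le C$, and so $|\zeta_j|\le C\Gamma_j$.

Suppose that $j\in\mathcal L$. By (6), some other labeled node $l$ in its community satisfies $|(Hh^j)_l|+|\alpha^j_l|\le C$. Moreover, $N_l(\alpha_l^j)\subset N_l(0)=N_j(0)$. The inclusion at $l$ thus shows that $\sqrt\delta\,y_j-(\bar Mh^j)_j$ is within $C$ of $N_j(0)$.

The total defect is therefore at most $C\Gamma_j$, and Lemma A.1 gives (8). In particular,
$$|\alpha_j|+|h_j|\le C\Gamma_j. \tag{10}$$

**Step 2: exponential moments.** Use the norm $\|x\|_\psi=\inf\{t>0:\langle e^{|x|/t}\rangle\le2\}$. Expanding the exponential gives, for $m\ge1$ and large $n$,
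$$\langle|x|^m\rangle\le m!\,\|x\|_\psi^m,\qquad \|x\|_\psi\le2\|x\|/\log n. \tag{11}$$
For the second bound, at $t=2\|x\|/\log n$ we have $\sum_j(e^{|x_j|/t}-1)\le\sqrt n\log n+\sqrt n\le n$.

Let $x$ be independent of the edges at $j$, and let $|t|\|x\|_\psi\le\sqrt\delta/2$. The Bernoulli moment generating function gives
$$\log\mathbb E[e^{t(Hx)_j}\mid x]\le C\delta\sum_{m\ge2}\frac{|t|^m\langle|x|^m\rangle}{m!\,\delta^{m/2}}\le Ct^2\langle x^2\rangle+C\delta^{-1/2}|t|^3\|x\|_\psi^3. \tag{12}$$
Given the deleted data, $\chi_j$ is a centered Gaussian with variance $(u^j)^\top h^j/d\le Cn/d$.

Put $\tau_j=\|\alpha^j\|_\psi+\|h^j\|_\psi$ and $\tau=\max_j\tau_j$. At the largest permitted $|t|$, the right side of (12) is $O(\delta)$. Since $\delta\asymp\log n$, Chernoff's inequality and a union bound give whp
$$\max_j\Gamma_j\le C\sqrt\delta\,(1+\tau). \tag{13}$$

Next apply (12) at a fixed multiple of $(1+\delta^{-1/6}\tau_j)^{-1}$. By (6), the right side is then bounded. Hölder's inequality gives $\mathbb E\exp(t\Gamma_j/(1+\delta^{-1/6}\tau_j))\le C_t$ for each fixed $t>0$. Therefore
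$$\big\langle\exp\big(t\Gamma/(1+\delta^{-1/6}\tau)\big)\big\rangle=O_P(1). \tag{14}$$
By Jensen's inequality, $\|\Gamma\|_\psi\le O_P(1)(1+\delta^{-1/6}\tau)$. Combining this with (8), (10), (11) and (13),
$$\tau\le C\|\Gamma\|_\psi+\frac{C\max_j\Gamma_j}{\log n}\le O_P(1)(1+\delta^{-1/6}\tau)+C\delta^{-1/2}(1+\tau).$$
The coefficient of $\tau$ on the right is $o_P(1)$, so $\tau=O_P(1)$.

Now (8) and (13) prove part 1. Equations (10) and (14) give $\langle e^{t|h|}\rangle=O_P(1)$ for every fixed $t$. Also $\max_j\|h-h^j\|_\psi=o_P(1)$ by (11). Cauchy–Schwarz then proves part 2.

**Step 3: feedback at an unlabeled node.** Part 1 bounds the quantity in part 3 only by $O_P(\delta)$. We improve this by showing that feedback must travel along closed walks of odd length.

By Lemma B.1, every ball of fixed radius is a tree plus at most one edge. A tree of maximum degree $D$ has adjacency norm at most $2\sqrt D$ and has no odd closed walk. The extra edge contributes a matrix of norm $\delta^{-1/2}$ to $M$. This has two consequences. First, if $x$ is supported on a ball of fixed radius, then $\|Mx\|+\|M^2x\|\le C\|x\|$, with $C$ independent of the radius. Second,
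$$\max_i(M^m)_{ii}\le C_m\delta^{-1/2}\qquad\text{for each fixed odd }m. \tag{15}$$

Let $Q=M^2+\ell_n\mathrm{Id}$. If such an $x$ is also supported on $\mathcal L$, then $x^\top Qx\ge c\|x\|^2$ by Lemma B.3. Thus there are constants $\omega>0$ and $\varrho<1$, independent of the radius, such that $\|x-\omega Qx\|\le\varrho\|x\|$.

Fix $i\in\mathcal U$. Put $z=\chi_i+\zeta_i$ and $\nu=\sqrt\delta\,y-Mh^i-\ell_n\alpha^i\in N(\alpha^i)$. Starting at $\Delta_0=0$, define
$$\Delta_{m+1}=\mathrm{Proj}_{\mathcal C}\big(\alpha^i+\omega\nu+\Delta_m-\omega Q\Delta_m-\omega zMe_i\big)-\alpha^i.$$
The projection acts coordinatewise, is 1-Lipschitz, and maps $\alpha^i+\omega\nu$ to $\alpha^i$. By induction, entrywise,
$$|\Delta_m|\le|z|\,P_m(M^2)Me_i, \tag{16}$$
where $P_m$ is a polynomial with nonnegative coefficients that can be chosen independently of $n$. In particular, $\Delta_m$ is supported on labeled nodes within distance $2m$ of $i$. The contraction above gives
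$$\|\Delta_{m+1}-\Delta_m\|\le C\varrho^m\Gamma_i,\qquad \|\Delta_m\|\le C\Gamma_i.$$

Consider the pair
$$\alpha'=\alpha^i+\Delta_{m+1},\qquad h'=h^i+ze_i+M\Delta_{m+1}.$$
By (9) and the optimality condition for the projection, we may take
$$\rho_1=(\mathrm{Id}-\Sigma)(\zeta_ie_i+M\Delta_{m+1}),\qquad \rho_2=(\omega^{-1}\mathrm{Id}-Q)(\Delta_m-\Delta_{m+1}).$$
Lemma A.1 gives $\|h-h'\|\le(C\varrho^m+o(1))\Gamma_i$. Also, by $M_{ii}=0$, (15) and (16),
$$|(M(h'-h^i))_i|\le|z|\,(M^3P_{m+1}(M^2))_{ii}=o(1)\Gamma_i.$$
Since $\|Me_i\|\le C$, whp we have, uniformly in $i\in\mathcal U$,
$$|(A(h-h^i))_i|\le(C\varrho^m+o(1))\sqrt\delta\,\Gamma_i.$$
Here $m$ is arbitrary and $\max_i\Gamma_i=O_P(\sqrt\delta)$. This proves part 3. □

### A.4 Proofs of Theorems 4.1 and 4.3

Write $(\Lambda,J)=(\Lambda_\kappa,J(\kappa))$ for least squares and $(\Lambda,J)=(\Lambda_0,I)$ for the squared hinge. Define $g^i$ from the deleted systems as $g$ was defined from the full ones. By linearity, Lemma A.3 holds for $g$ and $g^i$.

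By Lemma A.3(1), the empirical laws of $g^i$ have the limits in Lemma A.2, uniformly in $i$. Lemma A.3(2) gives uniform integrability of exponentials. Hence, for each real $t$,
$$\max_{i\in\mathcal V_r}\Big|\frac1{\log n}\sum_jp_{ij}\big(1-e^{-tg_j^i}\big)-\Lambda(t)\Big|=o_P(1). \tag{17}$$

**Upper bound.** Let $t_*>0$ maximize $\Lambda$, and fix $\varepsilon>0$. Let $\mathcal E_i$ be the event that the normalized sum in (17) is at least $J-\varepsilon$ at $t_*$. This event is determined by $g^i$, which is independent of the edges at $i$. Chernoff's inequality gives
$$\mathbb P\big(\mathcal E_i,\ (Ag^i)_i\le\varepsilon\log n\big)\le n^{-J+(1+t_*)\varepsilon}.$$
Whp all the events $\mathcal E_i$ hold. By Lemma A.3(3), whp every $i\in\mathcal V_r\cap\mathcal U$ assigned to class $k$ satisfies $(Ag^i)_i\le\varepsilon\log n$.

Apply Markov's inequality and sum over $(r,k)$. Whp the number of errors is at most $n^{1-J+(2+t_*)\varepsilon}$. If $J>1$ and $\varepsilon$ is small, this number is zero.

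**Lower bound.** Suppose that $J<1$. Fix $\mathcal D\subset\mathcal V_r\cap\mathcal U$ of size $\lfloor n/\log n\rfloor$. We construct a vector $\tilde g$ that vanishes on $\mathcal D$, depends only on edges not touching $\mathcal D$, and satisfies
$$\|g-\tilde g\|=o_P(\sqrt n),\qquad \langle e^{t|\tilde g|}\rangle=O_P(1)\quad\text{for every fixed }t. \tag{18}$$

For the squared hinge, take $\tilde g=s$ outside $\mathcal D$.

For least squares, remove from $h_R$ all paths that meet $\mathcal D$, and clip its entries to $[-R,R]$. By orthogonality of distinct paths, the removal has expected squared norm $o(n)$ for fixed $R$. The limiting laws are clipped Gaussians whose means and variances are bounded uniformly in $R$. Thus the exponential averages are at most $C_t+o_P(1)$, with $C_t$ independent of $R$. By (7) and the moment convergence in Lemma B.2, the distance from $g$ is at most $(\varepsilon_R+o_P(1))\sqrt n$, where $\varepsilon_R\to0$. Letting $R\to\infty$ sufficiently slowly with $n$ gives (18).

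Use $e^x-1\le xe^x$, Cauchy–Schwarz, (18) and Lemma A.3. For every fixed $t>0$, these give
$$\max_i\langle e^{t|g^i-\tilde g|}-1\rangle=o_P(1).$$
For $i\in\mathcal D$, the vector $g^i-\tilde g$ is independent of the edges at $i$. Chernoff's inequality with $t=3/\varepsilon$ and a union bound show that whp $|(A(g^i-\tilde g))_i|\le\varepsilon\log n$ throughout $\mathcal D$. Together with Lemma A.3(3), this gives
$$\max_{i\in\mathcal D}|(Ag)_i-(A\tilde g)_i|=o_P(\log n). \tag{19}$$

Given $\tilde g$, the variables $(A\tilde g)_i$ for $i\in\mathcal D$ use disjoint edges and are i.i.d. By (18) and Lemma A.2, for every real $t$,
$$\frac1{\log n}\log\mathbb E\big[e^{-t(A\tilde g)_i}\mid\tilde g\big]\longrightarrow-\Lambda(t)\quad\text{in probability}.$$
Every subsequence has a further subsequence on which this holds almost surely for all rational $t$, and hence for all $t$ by convexity.

The limit is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) therefore gives a large deviation principle for $(A\tilde g)_i/\log n$, at speed $\log n$, with rate
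$$\Psi(x)=\sup_t\{\Lambda(t)-tx\}.$$
Since $-\Lambda$ grows superlinearly in both directions, $\Psi$ is finite and continuous. Since $\Lambda$ is concave and $\Lambda'(0)>0$, we have $\Psi(0)=J$. Consequently, whp,
$$\mathbb P\big((A\tilde g)_i<-\varepsilon\log n\mid\tilde g\big)\ge n^{-\Psi(-2\varepsilon)-\varepsilon}.$$
For small $\varepsilon$, binomial concentration gives whp at least $n^{1-\Psi(-2\varepsilon)-2\varepsilon}$ such nodes in $\mathcal D$. By (19), all of them are misclassified. Letting $\varepsilon\downarrow0$ completes both proofs. □

### A.5 Proof of Corollary 4.2

The series in Lemma A.2 show that $v_0$ and $v_1$ are continuous and strictly increasing in $\kappa$. We have $\Lambda_\kappa(0)=0$, $\Lambda_\kappa'(0)>0$, and $\Lambda_\kappa(t)\le\Lambda_0(t)\le0$ for $t\ge\log(a/b)$. The maximum is therefore attained in $(0,\log(a/b))$. It follows that $J$ is continuous and strictly decreasing on $[0,1)$.

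The right side of (3) strictly decreases in $\eta\in(0,1)$ and strictly increases in $\ell$. Thus $\kappa$ strictly increases in $\eta$ and strictly decreases in $\ell$. Finally, $ae^{-t}+be^t\ge(a+b)e^{-t}$ gives
$$0\le J(\kappa)\le\frac{a+b}{2Kv_1}\le\frac{(a+b)(1-\kappa)}{4\kappa}.$$
So $J$ decreases from $I$ to $0$, and the remaining claims follow from Theorem 4.1. □

## B Auxiliary Lemmas

Write $\mathsf d_j=\deg(j)/\delta$ and $\mathsf l_j=\sum_{i\in\mathcal L}A_{ij}/(\eta\delta)$.

**Lemma B.1.** *Fix $R$ and $\varepsilon>0$. The following hold whp.*

1. *$\|H\|\le C$, $\|\Sigma-\mathrm{Id}\|\le C\sqrt{n/d}$, and $c\le\mathsf d_j\le C$ for all $j$.*
2. *Every ball of radius $R$ contains at most one cycle.*
3. *Every node has at most $C_\varepsilon$ neighbors $j$ with $|\mathsf d_j-1|+|\mathsf l_j-1|>\varepsilon$.*

*Proof.* Lei & Rinaldo (2015, Theorem 5.2) give $\|A-\mathbb EA\|\le C\sqrt{np}$ whp for independent edges with probabilities at most $p$, where $np\ge c\log n$. The bound on $\Sigma$ is the standard Gaussian singular value estimate. The degree bounds follow from Chernoff's inequality, since $\delta/\log n$ is a constant larger than one.

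For part 2, the expected number of connected subgraphs of bounded size with more edges than vertices is $\delta^{O(1)}/n$.

For part 3, fix a node and $m$ possible neighbors. The edges from these neighbors to the remaining nodes are independent. Each neighbor is atypical with probability at most $n^{-c_\varepsilon}$. The union bound $n(np)^mn^{-c_\varepsilon m}$ tends to zero for a large fixed $m$. □

For a block vector $s$, set $\xi^{-1}=0$, $\xi^0=s$, and
$$\xi^m_j[s]=\sum H_{j_mj_{m-1}}\cdots H_{j_1j_0}s_{j_0}.$$
The sum is over distinct nodes $j_0,\dots,j_m=j$ with $j_t\in\mathcal L$ for all odd $t$. For odd $m$, the vector $\xi^m$ is supported on $\mathcal L$.

**Lemma B.2.** *Fix a block vector with $\|s\|_\infty\le1$. For fixed indices, the following hold.*

1. *For $m\ge0$, up to errors of norm $o_P(\sqrt n)$,*
$$H\xi^{2m+1}=\xi^{2m+2}+\eta\xi^{2m},\qquad \Pi H\xi^{2m}=\xi^{2m+1}+\xi^{2m-1}.$$
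2. *For $m\ge1$, $\mathbf 1_{\mathcal V_c}^\top\xi^m=O_P(\sqrt n)$ and $\|\bar M\xi^m\|=o_P(\sqrt n)$.*
3. *On $\mathcal V_c$, the empirical joint moments of $(\xi^2,\xi^4,\dots,\xi^{2R})$ converge in probability to those of independent centered Gaussians with variances $\eta^m(T^{2m}s^2)_c$, $1\le m\le R$. Also $\langle(\xi^m)^2\rangle\le\eta^{\lfloor m/2\rfloor}+o_P(1)$ and $\langle(\xi^m)^4\rangle=O_P(1)$ for every $m$.*

*Proof.* Products of $H$ over different edge sets are orthogonal, and $\mathbb EH_{ij}^2\le C/n$. In each sum in parts 1 and 2, an edge set occurs a bounded number of times.

For part 1, multiplication by $H$ extends a path by one step. A step to a new node gives the next path vector.

A step to an earlier node other than the predecessor closes a cycle. With the endpoint fixed, there is then one fewer free vertex than there are edges. These terms have second moment $O(1/n)$ per coordinate.

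A step back to the predecessor $j$ multiplies the shorter path by $\sum_lH_{jl}^2$, where $l$ avoids that path. Here $l\in\mathcal L$ in the first identity and $l\in[n]$ in the second. Use
$$H_{jl}^2=\mathbb EH_{jl}^2+(1-2p_{jl})\delta^{-1/2}H_{jl}.$$
The means sum uniformly to $\eta+o(1)$ and $1+o(1)$, respectively. The remaining terms have second moment $O(1/\delta)$ per coordinate. This proves part 1.

For part 2, orthogonality gives $\mathbb E(\mathbf 1_{\mathcal V_c}^\top\xi^m)^2+\mathbb E\|\xi^m\|^2=O(n)$. The block form of $\bar M$ gives the second claim.

For part 3, expand a joint moment of path sums ending at one or two fixed roots. A nonzero term uses each edge at least twice. Suppose that its union graph has $E$ edges and $V$ non-root vertices, and that the total path length is $t$. Terms of this shape contribute $O(n^{V-E}\delta^{E-t/2})$.

Only $V=E=t/2$ survives in the limit. The union is then a forest with one root in each tree, and each edge is used exactly twice. Two paths that share their edge at the root must therefore coincide. The surviving terms are exactly the pairings of paths with equal root and length. A pair of length $m$ at an admissible root in $\mathcal V_c$ contributes $\eta^{\lfloor m/2\rfloor}(T^ms^2)_c+o(1)$.

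This is Wick's formula, with asymptotic factorization between distinct roots. Chebyshev's inequality gives convergence of the empirical moments. □

**Lemma B.3 (Least singular value).** *Whp, $\|Mx\|\ge c\|x\|$ for every $x$ supported on $\mathcal L$. The same holds simultaneously in all graphs obtained by deleting one node.*

We use the following form of the Ihara–Bass identity (Benaych-Georges et al., 2020, Lemma 4.1). For a real symmetric matrix $G$, define
$$\mathcal B_{(i,j),(k,l)}=G_{kl}\mathbb 1\{j=k,\ i\ne l\}.$$
Suppose that $z\in\mathbb C$ satisfies $z^2\ne G_{ij}^2$ for all $i,j$. Then $z$ is an eigenvalue of $\mathcal B$ if and only if the matrix
$$\mathrm{diag}\Big(1+\sum_l\frac{G_{il}^2}{z^2-G_{il}^2}\Big)-\Big(\frac{zG_{ij}}{z^2-G_{ij}^2}\Big)_{ij} \tag{20}$$
is singular.

*Proof.* Choose $c_0<1<C_0$ so that whp $2c_0\le\mathsf d_j\le C_0$ and $\mathsf l_j\le C_0$ for all $j$. Choose a smooth $f:\mathbb R\to[c,C]$ with bounded first two derivatives, such that $f(x)=x^{-1/2}$ on $[c_0,C_0]$ and $xf(x)^2\le1$ on $[0,C_0]$. Define
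$$F_{ij}=f(\mathsf d_i)H_{ij}f(\mathsf l_j)\quad(i\in\mathcal L,\ j\in[n]),\qquad G=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.$$
By Lemma B.1, uniformly in $i$ and $j$,
$$\sum_jF_{ij}^2=1+o_P(1),\qquad \sum_iF_{ij}^2\le\eta+o_P(1),\qquad |F_{ij}|\le C\delta^{-1/2}. \tag{21}$$
Fix $\beta_0$ with $\eta^{1/4}<\beta_0<1$.

**Step 1: the spectral radius of $\mathcal B$ is below $\beta_0$ with probability at least $1-n^{-2}$.**

Fix a small $\varepsilon>0$ and let $m=\lceil C_1\log n\rceil$. Expanding $\|\mathcal B^m\|_F^2$ gives a sum over pairs of non-backtracking walks of length $m$ with the same start and the same end. An unused initial index contributes a factor of at most $2n$. Project the walks to $[n]$. They remain non-backtracking, and alternate vertices are required to lie in $\mathcal L$.

Let their union graph have $E$ edges and cycle rank $\mu$. Let $E_1$ count the edges traversed once, and let $E_+$ count all traversals of edges beyond their second. Then
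$$2m=2E-E_1+E_+.$$
The union has at most two leaves. Hence $\sum_v(\deg v-2)_+\le2\mu$. Its maximum degree is at most $2\mu+2$. The degrees of its *branch vertices*, those of degree at least three, sum to at most $6\mu$.

*Counting shapes.* A shape is a pair of walks up to relabeling, together with the starting side. Suppress all degree-two vertices other than the endpoints. The result has $O(\mu+1)$ vertices and edges, each edge having length at most $2m$. There are thus at most $(Cm)^{C(\mu+1)}$ possible unions.

The walks have choices only at their first steps and on leaving branch vertices. There are at most $2+12\mu+E_+$ such steps. For given $(\mu,E_1,E_+)$, the number of shapes is therefore at most
$$(Cm)^{C(\mu+1)}(2\mu+2)^{E_+}. \tag{22}$$

*The expectation of one term.* A term is a product of entries of $H$ and vertex weights $\Phi_v$. The weight $\Phi_v$ has one factor $f(\mathsf d_v)$ or $f(\mathsf l_v)$ for each traversal incident to $v$.

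Call $v$ *plain* if it has degree two and both its edges are traversed exactly twice. The other vertices carry $O(\mu+1+E_1+E_+)$ factors in total.

For an edge $e$ traversed once, integrate using
$$\mathbb E_e[H_e\Phi]=p_e(1-p_e)\delta^{-1/2}\big(\Phi|_{A_e=1}-\Phi|_{A_e=0}\big).$$
The discrete product rule assigns each of these $E_1$ differences to an endpoint of its edge, giving $2^{E_1}$ terms. A non-branch vertex receives at most two differences. Each gains a factor $O(1/\delta)$, by smoothness of $f$. At most $6\mu$ differences fall on branch vertices, and we bound those without any gain. The non-plain weights therefore contribute at most
$$C^{\mu+1+E_1+E_+}\delta^{6\mu-E_1}.$$

Plain weights receive no differences. For a plain vertex $v$, let $U_v$ be the maximum of $\Phi_v$ over the states of its two union edges. Degree concentration gives $\mathbb EU_v^2=1+o(1)$ uniformly. Each edge variable outside the union affects at most two of the $U_v$. In this situation, the generalized Hölder inequality of Finner (1992) states that $\mathbb E\prod_vU_v\le\prod_v(\mathbb EU_v^2)^{1/2}$. The right side is at most $(1+\varepsilon)^m$ for large $n$.

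Finally, $\mathbb E|H_e|^t\le p_e\delta^{-t/2}$ for $t\ge2$. The expectation of one term thus has absolute value at most
$$(1+\varepsilon)^m\,C^{\mu+1+E_1+E_+}\,\delta^{-m+6\mu-E_1}\prod_ep_e. \tag{23}$$

*Summing over embeddings.* Every edge has an endpoint required to lie in $\mathcal L$. Since $\sum_v(\deg v-2)_+\le2\mu$, at least $E/2-\mu$ vertices have this requirement. Summing along a spanning tree, and bounding each of the other $\mu$ edge probabilities by $C\delta/n$, gives
$$\sum_{\text{embeddings}}\prod_ep_e\le C^{\mu+1}n^{1-\mu}\big((1+\varepsilon)\sqrt\eta\,\delta\big)^E. \tag{24}$$

Combine (22)–(24), using $E=m+(E_1-E_+)/2$ and $\delta\le Cm$:
$$\mathbb E\|\mathcal B^m\|_F^2\le2n^2\big((1+\varepsilon)^2\sqrt\eta\big)^m\sum_{\mu,E_1,E_+\le2m}\frac{(Cm)^{C(\mu+1)}}{n^{\mu}}\Big(\frac C{\sqrt\delta}\Big)^{E_1}\Big(\frac{C(2\mu+2)}{\sqrt\delta}\Big)^{E_+}.$$
The last factor is at most one if $\mu\le c\sqrt\delta$. Otherwise it is at most $(2\mu+2)^{2m}\le n^{\mu/2}$ for large $n$. The sum is therefore at most a power of $\log n$, and
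$$\mathbb E\|\mathcal B^m\|_F^2\le n^3\big((1+\varepsilon)^2\sqrt\eta\big)^m.$$
The $2m$-th power of the spectral radius is at most $\|\mathcal B^m\|_F^2$. Choose $\varepsilon$ with $(1+\varepsilon)^2\sqrt\eta<\beta_0^2$, and then choose $C_1$ large. Markov's inequality completes this step.

**Step 2: the centered matrix.** Take $z=\mathrm i\beta$ in (20), with $\beta\ge\beta_0$. By Step 1, the resulting matrix
$$\begin{pmatrix}D_1&\mathrm iF_\beta\\ \mathrm iF_\beta^\top&D_2\end{pmatrix},\qquad (F_\beta)_{ij}=\frac{\beta F_{ij}}{\beta^2+F_{ij}^2},$$
is nonsingular. Here $D_1$ and $D_2$ are real and diagonal. By (21), $D_2\succeq c\,\mathrm{Id}$ for all $\beta\ge\beta_0$.

The real symmetric Schur complement $D_1+F_\beta D_2^{-1}F_\beta^\top$ is therefore nonsingular for all $\beta\ge\beta_0$. It tends to the identity as $\beta\to\infty$, so it is positive definite at $\beta_0$. But (21) gives $D_1\preceq-c\,\mathrm{Id}$ at $\beta_0$. Hence $F_{\beta_0}F_{\beta_0}^\top\succeq c\,\mathrm{Id}$.

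By (21), the absolute row and column sums of $\beta_0F_{\beta_0}-F$ are $O(\delta^{-1/2})$. Thus $FF^\top\succeq c\,\mathrm{Id}$. Since $f$ is bounded above and below,
$$\|Hx\|\ge c\|x\|\qquad\text{for all }x\text{ supported on }\mathcal L. \tag{25}$$
Deleting a node changes each degree by at most one, so (21) holds in all deleted graphs at once. Step 1 applies to each of them. A union bound gives (25) in all deleted graphs.

**Step 3: restoring the mean.** For a block vector $s$, let $z_s=\sum_{t=0}^R(-1)^t\xi^{2t}[s]$. Apply Lemma B.2 to the $K$ community indicators. By linearity and telescoping, uniformly in $s$,
$$\|\Pi Hz_s\|\le(C\eta^{R/2}+o_P(1))\|s\|,\qquad \|z_s\|\le(C+o_P(1))\|s\|,$$
$$s^\top z_s=(1+o_P(1))\|s\|^2,\qquad \|z_s\|_\infty=o_P(1)\|s\|,$$
where $C$ does not depend on $R$.

Let $M',H'$ be $M,H$ with row and column $j$ set to zero, or let them be $M,H$ themselves. Let $x$ be a unit vector supported on the remaining labeled nodes. The block form of $\bar M$ gives
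$$M'x=H'x+s+o(1)$$
in norm, for some block vector $s$. Indeed, that vector has entries $O(\sqrt{\delta/n})$, so deleting one coordinate has a negligible effect.

The vectors $H'x$ and $Hx$ differ in at most one coordinate, and by at most $C$. Taking the inner product of the last display with $z_s$ therefore gives
$$\|s\|\le C\|M'x\|+C\eta^{R/2}+o_P(1).$$
Together with (25), this yields, uniformly in $j$ and $x$,
$$c\le\|H'x\|\le C\|M'x\|+C\eta^{R/2}+o_P(1).$$
A sufficiently large fixed $R$ completes the proof. □
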